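\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\title{The complexity of simulating multivariate\\ diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of simulating a diffusion bridge by the best possible
algorithm, for every dimension $d$ and every interval length $T$. The models are
Langevin diffusions whose potential has Hessian between $I$ and $\kappa I$, for any
fixed $\kappa>1$. The end-points are arbitrary within distance $\sqrt d$ of the
mode. Up to polynomial factors, the number of evaluations of the potential and its
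derivatives that is necessary and sufficient is
$\exp\{\Theta(d\min(T^2,e^{-T}))\}$. Thus bridges of diffusions arbitrarily close
to an Ornstein--Uhlenbeck process can be intractable, and the intractable range
extends from $T\approx d^{-1/2}$ to a sharp threshold at $T\approx\log d$. Brownian
bridge proposals attain the optimal order of the exponent in short intervals.
Coupling with a time-reversed diffusion, the approach of Bladt, Finch and
S\o rensen, attains it in long intervals. The same bounds hold for the evaluation
of the transition density. For explicitly given drifts both problems are NP-hard
when the exponent is at least a positive power of $d$.
\\ \\
{\bf Key words:} computational phase transition; coupling; likelihood inference;
oracle complexity; stochastic differential equation; time-reversal.
\end{abstract}

\section{Introduction}

In this paper we find out when a multivariate diffusion bridge can be simulated
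efficiently, and by which method. The question comes from likelihood and Bayesian
inference for discretely observed diffusions, where the unobserved path between two
observations must be imputed again and again.

We study the diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,dW_t$ in $\R^d$ with
$I\le\nabla^2U\le\kappa I$. It is hard to think of a better behaved non-linear
model. It is time-reversible and contracting, and both its paths and its invariant
distribution can be sampled at a cost that is polynomial in $d$; see Dalalyan
(2017) and, for recent improvements, Chen et al.\ (2026). We show that the cost of
its bridges is exponential in
\begin{equation}\label{Lambda}
\Lambda=d\,\min(T^2,e^{-T}).
\end{equation}
A simple algorithm succeeds at cost $e^{C\Lambda}$ times a polynomial. When
$\Lambda\ge C\log d$, no algorithm can produce even the mid-point of the bridge at
a cost below $e^{c\Lambda}$.

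The lower bound rests on the following observation. A bridge may be forced by its
end-points to stay for a while in a place where the drift pushes it hard. If the
push is slightly weaker in a small pocket nearby, then the bridge goes there,
because the gain is linear in the size of the pocket, whereas the cost of the
detour is quadratic. An arbitrarily small change of the Hessian suffices to make
such a pocket, and there are exponentially many places to hide it.

Two families of bridge samplers are relevant here. In the first, a process that is
forced to hit the end-point is proposed and then corrected by a weight; see Roberts
and Stramer (2001), Durham and Gallant (2002), Beskos et al.\ (2006) and Schauer et
al.\ (2017). The guiding drift can also be learned (Heng et al., 2021). In the
second family, a path from one end-point is spliced with a time-reversed path from
the other. This was proposed in dimension one by Bladt and S\o rensen (2014) and
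freed from discretization error by Mider et al.\ (2019). Bladt, Finch and
S\o rensen (2016, corrected in 2022) carried it to higher dimensions by means of
couplings such as that of Lindvall and Rogers (1986). They argued that the two
families complement each other, the second being the one for long intervals. Our
theorem gives this view a strong form. For the present models, the two families
together attain the best possible order of the exponent at every $T$.

Earlier cost analyses have mostly concerned the dependence on $T$ for a fixed
model. Blanchet, Jin and Liu (2026) simulate multivariate bridges exactly, with
expected work polynomial in $T$ for fixed end-points, and they prove a linear lower
bound for unconditioned paths. Exponential lower bounds are known for non-convex
optimization (Nemirovsky and Yudin, 1983) and for sampling without log-concavity
(He and Zhang, 2025), and we borrow the device of a hidden bump from that
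literature. Gupta et al.\ (2024) proved that conditioning a generative diffusion
model can be cryptographically hard. We know of no earlier super-polynomial lower
bound for bridges with a strongly convex potential.

The lower bound applies to every class of models that contains ours, whereas the
upper bounds use the gradient structure and the constant diffusion coefficient. The
main theorem concerns the worst end-points of the natural size $\sqrt d$. For
end-points drawn from the model itself we prove that coupling already works from
$T\approx\frac12\log d$, but we do not prove a matching lower bound.

Section 2 contains the main theorem and the algorithms. The difficult models are
constructed in Section 3, and Section 4 treats the likelihood function and
explicitly given drifts. All proofs are in Section 5.

\section{The cost of diffusion bridge simulation}

Fix $\kappa>1$ and let $d\ge2$. Let $\mathcal U$ be the class of $C^2$ functions
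on $\R^d$ with $U(0)=0$, $\nabla U(0)=0$ and $I\le\nabla^2U\le\kappa I$. For
$U\in\mathcal U$ consider
\begin{equation}\label{sde}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
The lower bound on the Hessian only fixes the unit of time. The invariant density
is $\nu\propto e^{-U}$, and the transition density satisfies
$\nu(x)p_t(x,y)=\nu(y)p_t(y,x)$. The law of the $(a,b,T)$-bridge, that is, of $X$
given $X_0=a$ and $X_T=b$, is denoted by $\Pi$. Unless otherwise stated,
\[
|a|\le\sqrt d,\qquad |b|\le\sqrt d .
\]
This is the scale of a draw from $\nu$. Errors are measured in total variation
distance. The letters $c$ and $C$ denote positive constants that depend only on
$\kappa$ and may change from line to line.

\subsection{The main theorem}

An algorithm may be randomized and adaptive. It knows $d,\kappa,T,a$ and $b$, and
it learns about $U$ through {\it evaluations}, each of which returns $U(x)$,
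$\nabla U(x)$ and $\nabla^2U(x)$ at a point $x$ of its choice. Let $\Lambda$ be
given by (\ref{Lambda}).

\begin{theo}\label{main}
The following holds for all $d\ge2$ and $T>0$.
\begin{itemize}
\item[(i)] Let $0<\varepsilon\le1/4$ and let $M$ be a positive integer. There is an
algorithm that, for all $U\in\mathcal U$ and all $a,b$, samples the bridge at the
times $T/M,2T/M,\ldots,T$ with joint error at most $\varepsilon$, using at most
\[
e^{C\Lambda}\,\{dM(1+T)/\varepsilon\}^C
\]
evaluations, arithmetic operations and random numbers.
\item[(ii)] Suppose $\Lambda\ge C\log d$. There are end-points $a,b$ with the
following property. Any algorithm that samples the bridge at time $T/2$ with error
at most $1/4$ for all $U\in\mathcal U$ makes, for some $U\in\mathcal U$, an
expected number of evaluations of at least $e^{c\Lambda}$.
\end{itemize}
\end{theo}

Suppose $T$ is bounded by a polynomial in $d$. Then bridges can be simulated at
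polynomial cost if and only if $\Lambda=O(\log d)$, which means that
\[
T=O\big(\sqrt{(\log d)/d}\,\big)\qquad\mbox{or}\qquad T\ge\log d-\log\log d-O(1).
\]
These conditions do not involve $\kappa$. For $\kappa=1$, in contrast, the bridge
is Gaussian and easy for every $T$.

Both algorithms behind (i) use importance resampling. Independent copies
$(Z^j,w^j)$, $j=1,\ldots,N$, of a path $Z$ and a weight $w>0$ are generated, and
one path is selected with probability proportional to its weight.

\begin{lem}\label{sir}
Let $\chi=E w^2/(Ew)^2$. The law of the selected path is within $\sqrt{\chi/N}$ of
the law $A\mapsto E(w;Z\in A)/Ew$. The average weight estimates $Ew$ with relative
root mean square error at most $\sqrt{\chi/N}$.
\end{lem}

\subsection{Short intervals}

Let $B$ be the bridge of $\sqrt2\,W$ from $a$ to $b$, and define
\[
V_U=\tfrac14|\nabla U|^2-\tfrac12\Delta U,\qquad \Phi=\int_0^TV_U(B_t)\,dt .
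\]
By the formulae of Girsanov and It\^o, $\Pi$ has density $e^{-\Phi}/Ee^{-\Phi}$
with respect to the law of $B$, and
\begin{equation}\label{FK}
p_T(a,b)=(4\pi T)^{-d/2}
\exp\Big\{-\frac{|b-a|^2}{4T}+\frac{U(a)-U(b)}2\Big\}\,Ee^{-\Phi};
\end{equation}
cf.\ Dacunha-Castelle and Florens-Zmirou (1986). For $T<8$ we take $Z=B$ and
$w=e^{-\Phi}$. Bounding $V_U$ by its size would give the exponent $dT$. The next
result improves this to $dT^2$ without any assumption on third derivatives.

\begin{theo}\label{short}
If $T<8$, then $Ee^{-2\Phi}/(Ee^{-\Phi})^2\le e^{C\Lambda}$.
\end{theo}

\subsection{Long intervals}

Let $T\ge8$, so that $\Lambda=de^{-T}$. We couple a path from $a$ to a
time-reversed path from $b$. The two paths are made to meet at time $T/2$, and a
weight compensates for this. The construction combines the splicing of Bladt et
al.\ (2016) with the coupling by change of measure of Arnaudon et al.\ (2006).

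Choose a step size $\delta=T/(2n)\le1/\kappa$. Put $\Psi(x)=x-\delta\nabla U(x)$,
and let $q(x,\cdot)$ be the $N(\Psi(x),2\delta I)$ density of an Euler step. With
$j=\lceil1/\delta\rceil$, let $\beta_i=0$ for $i<n-j$ and $\beta_i=1/(n-i)$ for
$n-j\le i<n$.
\begin{enumerate}
\item Run the Euler scheme from $b$ for $2n$ steps. Write the result in reverse
order as $Y_0,\ldots,Y_{2n}=b$.
\item Put $Z_0=a$ and
\[
Z_{i+1}=Y_{i+1}-(1-\beta_i)\{\Psi(Y_i)-\Psi(Z_i)\},\qquad 0\le i<n .
\]
Then $Z_n=Y_n$. Put $Z_i=Y_i$ for $i>n$.
\item Return $Z$ with the weight $w=\min(L,L_0)$, where $L_0\ge1$ is a truncation
level and
\[
L=\prod_{i=0}^{n-1}\frac{q(Z_i,Z_{i+1})}{q(Y_i,Y_{i+1})}.
\]
\end{enumerate}

\begin{theo}\label{long}
Let $T\ge8$ and $h=p_T(a,b)/\nu(b)$. Then $h\ge e^{-C\Lambda}$, and for every
event $A$ determined by the values of a path on the time grid,
\[
|E(w;Z\in A)-h\,\Pi(A)|\le 3e^{C\Lambda}/L_0+3L_0^2\kappa^2\sqrt{dT\delta}.
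\]
\end{theo}

\subsection{The original coupling method}

The algorithms of Bladt et al.\ (2016, 2022) have the same exponent. We analyse
them in continuous time and count simulated paths. Let $\gamma\in[-1,1)$. A
solution of (\ref{sde}) started at $b$ is reversed in time. This gives a stationary
solution $X$ conditioned on $X_T=b$. A second solution $X'$ is started at $a$ and
driven by
\begin{equation}\label{coupling}
dW'_t=\{I-(1-\gamma)u_tu_t^{\top}\}\,dW_t+\sqrt{1-\gamma^2}\,u_t\,dW^0_t .
\end{equation}
Here $W$ drives $X$, $u_t$ is the unit vector in the direction $X_t-X'_t$, and
$W^0$ is an independent scalar Wiener process. The pair is rejected unless the
meeting time $\tau$ is less than $T$. The {\it approximate bridge} $Z$ follows $X'$
until $\tau$ and $X$ afterwards.

The {\it diffusion associated with} a path $z$ is started from $\nu$ and coupled to
$z$ by the same rule. The simpler of the two MCMC algorithms of Bladt et al.\
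starts from an approximate bridge. In each step it simulates a diffusion associated
with the current path. If the two meet before $T$, the current path is replaced by
a new approximate bridge.

\begin{theo}\label{bfs}
Let $T\ge8$, and let the constants depend also on $\gamma$.
\begin{itemize}
\item[(i)] The rejection probability and the error of the approximate bridge are
at most $C\sqrt\Lambda$.
\item[(ii)] If $\gamma>-1$ and $0<\varepsilon\le1/4$, the MCMC algorithm reaches
error $\varepsilon$ with an expected number of paths of at most
$e^{C\Lambda}\varepsilon^{-C}$.
\item[(iii)] If $(a,b)$ is instead distributed as $(X_0,X_T)$ for a stationary
solution, then the mean error of the approximate bridge is at most
$C\sqrt d\,e^{-T}$.
\end{itemize}
\end{theo}

Thus the uncorrected method is accurate for all end-points once $T-\log d$ is
large. By Theorem \ref{main}, no algorithm of polynomial cost can start to work
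more than $\log\log d+O(1)$ time units earlier.

\section{Perturbations of the Ornstein--Uhlenbeck bridge}\label{hard}

In this section we construct the models used for the lower bounds. Put
\[
\eta=\min\{1/4,(\kappa-1)/2\},\qquad \omega=1+\eta,\qquad
(t_0,D)=\begin{cases}(T,\ dT^2)&\mbox{if }T<8,\\ (1,\ de^{-T})&\mbox{if }T\ge8.\end{cases}
\]
Then $\Lambda\le D\le C\Lambda$. Small constants $c_1,c_2\in(0,1]$, and after them
a small $s>0$, will be chosen depending only on $\kappa$. Define
\[
\lambda=\sqrt{t_0D},\qquad r=s^2\lambda,\qquad \rho=c_1s^{3/2}\lambda,\qquad
k=\lfloor c_2s^4D\rfloor .
\]
The pockets will have radius $r$ and lie at distance $\rho$ from the unperturbed
bridge. For small $s$, the ratio $r/\rho$ is small and $k\le d/2$. We write points
as $(z,x)\in\R^{d'}\times\R^k$, where $d'=d-k$.

\subsection{The unperturbed models}

For each $T$ we specify a potential $U_\emptyset$, two end-points and two
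coordinates $y_0(z)$ and $y_1(z)$. Around time $T/2$ the bridge stays close to
$(y_0,y_1)=(0,\frac12)$, although $y_1$ has a strong negative drift.

{\it Short intervals.} For $T<8$ let $U_\emptyset=\omega(|z|^2+|x|^2)/2$ and
$R^2=d'\tanh(\omega T/2)/\omega$. Let $a=-Re_1$ and $b=Re_1$, and put
\[
y_0(z)=\frac{z_1}{sR},\qquad y_1(z)=\frac12+\frac{R-|z|}{r}.
\]
The radius $R\le\sqrt d$ is chosen so that the bridge travels along the sphere
$|z|=R$, against the outward drift of the radial process.

{\it Long intervals.} For $T\ge8$ let $m=\lambda/2$, $\alpha=(1-\eta)^{-1/2}$ and
\[
F(u)=\begin{cases}(u^2-\eta m^2)^{1/2}&\mbox{if }u\ge m,\\
\alpha(u-\eta m)&\mbox{if }u<m.\end{cases}
\]
This function is $C^1$, with $1\le F'\le1+\eta$ everywhere and $F'\ge1+\eta/18$ on
$[m,3m]$. Moreover,
\begin{equation}\label{Fsq}
F(u)^2=u^2-\eta m^2+(\alpha^2-1)(m-u)_+^2 .
\end{equation}
Let
\[
U_\emptyset=\int_{\eta m}^{z_1}F(u)\,du+\frac\omega2(|z|^2-z_1^2+|x|^2),
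\qquad a=b=2m\cosh(T/2)\,e_1,
\]
\[
y_0(z)=0,\qquad y_1(z)=\frac12+\frac{z_1-2m}{r}.
\]
The minimum is at $\eta me_1$, and its distance to the end-points is at most
$2me^{T/2}=\sqrt d$. The translation that moves the minimum to the origin will be
left implicit.

The purpose of $F$ is to provide spare curvature where the bridge turns round. By
(\ref{Fsq}), the bridge is nevertheless almost that of an Ornstein--Uhlenbeck
process with rate exactly one. That different drifts can have the same bridges is
classical; see Benjamini and Lee (1997).

\subsection{The hidden pockets}

There is an absolute constant $c_0>0$ such that, for all large $k$, there is a code
in $\{-1,1\}^k$ with at least $e^{c_0k}$ words, any two of which differ in more
than $2c_0k$ places. It can be encoded, and decoded from $c_0k$ errors, in
polynomial time (Spielman, 1996). Let $\mathcal C$ be this code multiplied by
$\rho/\sqrt k$. Its points have norm $\rho$, and for small $s$ they are more than
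$2r$ apart.

Let $\psi(p)=(1-|p|^2)_+^3$ on $\R^{k+2}$, and let $\eta_1=\eta/3000$. For
$v\in\mathcal C$ and $S\subseteq\mathcal C$ define
\[
\varphi_v(z,x)=\eta_1r^2\,\psi\Big(y_0(z),\,y_1(z),\,\frac{x-v}{r}\Big),
\qquad U_S=U_\emptyset+\sum_{v\in S}\varphi_v .
\]
The supports of the $\varphi_v$ are disjoint. We call them the {\it pockets}. Let
$\Pi_S$ and $p^S$ be the bridge law and the transition density for $U_S$, and let
$\xi_t$ be the $x$-component of the path.

\begin{theo}\label{pocket}
The constants can be chosen such that, if $\Lambda\ge C\log d$, then
$U_S\in\mathcal U$ for all $S$, and $\Pi_\emptyset(|\xi_{T/2}|>\rho/2)\le0.1$,
whereas for every non-empty $S$
\[
\Pi_S(|\xi_{T/2}|>\rho/2)\ge0.9\qquad\mbox{and}\qquad
p^S_T(a,b)\ge10\,p^\emptyset_T(a,b).
\]
\end{theo}

\section{Likelihood inference for discretely observed diffusions}

The likelihood function for observations made $T$ time units apart is a product of
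factors $p_T(a,b)$. An optimization or MCMC routine must handle these factors, or
the corresponding bridges, at parameter values that do not fit the data. An error
of order one in each coordinate of a location parameter displaces both end-points
by order $\sqrt d$. This is why we ask for guarantees for all end-points of that
size.

One might hope to avoid bridges by computing the transition density in some other
way. That problem has the same cost.

\begin{theo}\label{lik}
For $0<\varepsilon\le1/4$, the value $p_T(a,b)$ can be estimated within a factor
$1+\varepsilon$, with probability at least $3/4$, at a cost of at most
$e^{C\Lambda}\{d(1+T)/\varepsilon\}^C$. If $\Lambda\ge C\log d$, any algorithm
that for all $U\in\mathcal U$ and all $a,b$ achieves a factor $2$ with probability
at least $3/4$ needs $e^{c\Lambda}$ expected evaluations in the worst case.
\end{theo}

Nor does it help to know the drift explicitly.

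\begin{cor}\label{np}
Let $\beta>0$, and let $T=T(d)$ be rational, computable in time polynomial in $d$,
and such that $\Lambda\ge d^\beta$ for large $d$. Suppose $U\in\mathcal U$ is given
by a program that computes $U$, $\nabla U$ and $\nabla^2U$ to any requested
precision in polynomial time. Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized
polynomial-time algorithm can, for all such $U$ and all $a,b$, sample the mid-point
of the bridge with error $1/4$, or estimate $p_T(a,b)$ within a factor $2$ with
probability $3/4$.
\end{cor}

The corollary covers the whole range $d^{-(1-\beta)/2}\le T\le(1-\beta)\log d$.

\section{Proofs}

Along each ray from the origin, the ratio of $\nu$ to the standard normal density
is non-increasing. Hence $|x|$ is stochastically smaller under $\nu$ than under the
standard normal law, and for both laws
\begin{equation}\label{mgf}
E|x|^2\le d,\qquad Ee^{\mu|x|^2}\le e^{2\mu d}\quad(0\le\mu\le1/4).
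\end{equation}

\pf{Lemma \ref{sir}}
Normalize so that $Ew=1$, and let $\bar w$ be the average weight. The difference
between $\sum_jw^j1_A(Z^j)/\sum_jw^j$ and $\sum_jw^j1_A(Z^j)/N$ is at most
$|\bar w-1|$, and $E(\bar w-1)^2\le\chi/N$.
\halmos

\pf{Theorem \ref{short}}
Fix $t\in(0,T)$ and write $B_t=\ell+\sigma G$, where $G$ is standard normal,
$|\ell|\le\sqrt d$ and $0<\sigma\le2$. Let $Y=V_U(B_t)$. We claim that
\begin{equation}\label{subg}
Ee^{-\mu(Y-EY)}\le e^{C\mu^2d}\qquad\mbox{for all }\mu\ge0 .
\end{equation}
Since $Y\ge-\kappa d/2$ and $EY\le Cd$, it is enough to treat $\mu\le c$.

Put $u(x)=\{\nabla U(\ell+\sigma x)-\nabla U(\ell)\}/\sigma$. Then
$0\le\nabla u\le\kappa I$ and $|u(x)|\le\kappa|x|$. We have $Y=f(G)+\frac12J$,
where
\[
f(x)=\tfrac14|\nabla U(\ell+\sigma x)|^2-\tfrac12x^{\top}u(x),\qquad
J=G^{\top}u(G)-{\rm div}\,u(G).
\]
Integration by parts gives $EJ=0$.

The Maurey--Pisier inequality (Pisier, 1986) states that
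$Ee^{g(G)-Eg(G)}\le Ee^{\pi^2|\nabla g(G)|^2/8}$. As
$|\nabla f(x)|\le C(\sqrt d+|x|)$, this inequality and (\ref{mgf}) give
$Ee^{-2\mu(f-Ef)}\le e^{C\mu^2d}$.

The map $x\mapsto x+2\mu u(x)$ is a diffeomorphism of $\R^d$, so
\[
E\big[\det\{I+2\mu\nabla u(G)\}\,e^{-2\mu G^{\top}u(G)-2\mu^2|u(G)|^2}\big]=1 .
\]
The logarithm of the determinant is at least $2\mu\,{\rm div}\,u-2\mu^2\kappa^2d$.
Thus $Ee^{-2\mu J-2\mu^2|u(G)|^2}\le e^{2\mu^2\kappa^2d}$. By the Cauchy--Schwarz
inequality and (\ref{mgf}), $Ee^{-\mu J}\le e^{C\mu^2d}$. One more application of
Cauchy--Schwarz proves (\ref{subg}).

Jensen's inequality in $t$ and (\ref{subg}) with $\mu=2T$ now yield
$Ee^{-2(\Phi-E\Phi)}\le e^{CdT^2}$. Finally, $Ee^{-\Phi}\ge e^{-E\Phi}$, and
$dT^2\le C\Lambda$ for $T<8$.
\halmos

For long intervals define $H_b(x)=p_{T/2}(b,x)/\nu(x)=p_{T/2}(x,b)/\nu(b)$. Then
$h=\int H_aH_b\,d\nu$.

\begin{lem}\label{renyi}
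If $T\ge8$ and $|b|\le\sqrt d$, then $\int H_b^l\,d\nu\le e^{C\Lambda}$ for
$l=-1,2,3$. Consequently $e^{-C\Lambda}\le h\le e^{C\Lambda}$ and
$\int H_aH_b^2\,d\nu\le e^{C\Lambda}$.
\end{lem}

\pf{Lemma \ref{renyi}}
The Harnack inequality of Wang (1997), in the form given by Altschuler and Chewi
(2023), states that if $\nabla^2U\ge I$ and $l>1$, then
\[
\int p_t(b,x)^lp_t(z,x)^{1-l}\,dx\le
\exp\Big\{\frac{l(l-1)|b-z|^2}{2(e^{2t}-1)}\Big\}.
\]
Exchanging $b$ and $z$ in the case $l=2$ shows that this holds for $l=-1$ too. We
have $\nu(x)=\int p_{T/2}(z,x)\nu(z)dz$, and $y\mapsto y^{1-l}$ is convex. Hence,
by (\ref{mgf}),
\[
\int H_b^l\,d\nu\le\int\exp\Big\{\frac{6(d+|z|^2)}{e^T-1}\Big\}\nu(z)\,dz
\le e^{C\Lambda}.
\]
The two upper bounds follow from H\"older's inequality. By Jensen's inequality,
$\log h\ge\int\log H_a\,d\nu+\int\log H_b\,d\nu$, and
$\int\log H_b\,d\nu\ge-\log\int H_b^{-1}d\nu\ge-C\Lambda$.
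\halmos

\pf{Theorem \ref{long}}
Let $P$ and $Q$ denote the laws on the grid of the diffusion and of the Euler
scheme, with the initial condition as a subscript. The map $\Psi$ is
$(1-\delta)$-Lipschitz and fixes the origin. An Euler scheme started from $a$, $b$
or $\nu$ therefore has second moment at most $2d$ at all grid times. Let $\hat X$
be its continuous interpolation. By Girsanov's theorem, the relative entropy of $Q$
with respect to $P$ is at most
\[
\frac14\int_0^TE\big|\nabla U(\hat X_t)-
\nabla U(\hat X_{\delta\lfloor t/\delta\rfloor})\big|^2dt
\le\frac{\kappa^2T}4(2\delta d+2\delta^2\kappa^2d)\le\kappa^4dT\delta .
\]
By Pinsker's inequality, $P$ and $Q$ are within
$\varepsilon_0=\kappa^2\sqrt{dT\delta}$ of each other for these three initial
conditions.

Suppose for a moment that $(Y_0,\ldots,Y_n)$ has the law $Q_\nu$. Then
$G_i=\{Y_{i+1}-\Psi(Y_i)\}/\sqrt{2\delta}$ are independent and standard normal, and
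\[
\frac{Z_{i+1}-\Psi(Z_i)}{\sqrt{2\delta}}=G_i+v_i,\qquad
v_i=\frac{\beta_i\{\Psi(Y_i)-\Psi(Z_i)\}}{\sqrt{2\delta}} .
\]
The shifts $v_i$ are predictable, and
$L=\exp\{-\sum v_i^{\top}G_i-\frac12\sum|v_i|^2\}$. So under $L\cdot Q_\nu$ the law
of $(Z_0,\ldots,Z_n)$ is $Q_a$.

Since $1\le j\delta\le2$, we have $|Y_{n-j}-Z_{n-j}|\le e^{2-T/2}|Y_0-a|$. For
$n-j\le i<n$ we have $|Y_i-Z_i|\le|Y_{n-j}-Z_{n-j}|(n-i)/j$. It follows that
$\sum|v_i|^2\le\frac12e^{4-T}|Y_0-a|^2$. As $L^3\exp(-3\sum|v_i|^2)$ has
conditional mean one given $Y_0$, (\ref{mgf}) gives
$E_{Q_\nu}L^3\le e^{C\Lambda}$.

Now consider the algorithm. If step 1 used the exact diffusion, then by
reversibility $(Y_0,\ldots,Y_n)$ would have the law $H_b(Y_n)\cdot P_\nu$, and the
rest of $Y$ would be a bridge from $Y_n$ to $b$. For a half path $z$, let $g(z)$ be
the probability that $z$, continued by a bridge to $b$, belongs to $A$. Put
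$\bar H=\min(H_b,L_0)$. The functions $H_b$ and $\bar H$ are evaluated at the
mid-point of the path. In the following chain, the error of each step is shown on
the right.
\begin{align*}
E(w;Z\in A)&\approx E_{P_\nu}\{wH_b\,g(Z)\} && L_0\varepsilon_0\\
&\approx E_{P_\nu}\{w\bar H g(Z)\} && \textstyle\int H_b^3\,d\nu/L_0\\
&\approx E_{Q_\nu}\{w\bar H g(Z)\} && L_0^2\varepsilon_0\\
&\approx E_{Q_\nu}\{L\bar H g(Z)\}=E_{Q_a}(\bar Hg) && E_{Q_\nu}L^3/L_0\\
&\approx E_{P_a}(\bar Hg) && L_0\varepsilon_0\\
&\approx E_{P_a}(H_b\,g)=h\,\Pi(A) && \textstyle\int H_aH_b^2\,d\nu/L_0 .
\end{align*}
We used that $(y-L_0)_+\le\min(y^2/L_0,\,y^3/L_0^2)$ for $y\ge0$. Lemma
\ref{renyi} completes the proof.
\halmos

\pf{the upper bounds in Theorems \ref{main} and \ref{lik}}
It suffices to obtain an error $O(\varepsilon)$ for small $\varepsilon$.

For $T<8$, Lemma \ref{sir} and Theorem \ref{short} show that
$N=\lceil e^{C\Lambda}\varepsilon^{-2}\rceil$ Brownian bridges are enough. Replace
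each integral $\Phi$ by $T$ times the average of $V_U(B_t)$ over $N'$ independent
uniform times. The mean square error is at most $Cd^2/N'$. If
$N'=\lceil Nd^2\varepsilon^{-3}\rceil$, then all $N$ errors are below $\varepsilon$
except with probability $O(\varepsilon)$. On that event each weight changes by a
factor of at most $e^{\varepsilon}$. Each Brownian bridge is needed at only $N'+M$
times. The average weight gives an estimate of $p_T(a,b)$ through (\ref{FK}).

For $T\ge8$, take $L_0=e^{2C\Lambda}/\varepsilon$ with the constant of Theorem
\ref{long}. Let $n$ be the least multiple of $M$ for which $\delta\le1/\kappa$ and
$L_0^2\kappa^2\sqrt{dT\delta}\le\varepsilon e^{-C\Lambda}$. The error in that
theorem is then at most $6\varepsilon h$, and $\chi\le CL_0^2/h^2$. Lemma \ref{sir}
gives the required sample and an estimate of $h$. Finally,
$p_T(a,b)=he^{-U(b)}/\int e^{-U}$. For $U\in\mathcal U$ the last integral can be
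estimated within a factor $1+\varepsilon$, with any fixed confidence, at a cost
polynomial in $d$ and $1/\varepsilon$ (Ge et al., 2020).
\halmos

\pf{Theorem \ref{bfs}}
Let $\pi(z)$ be the probability that the path $z$ is hit before $T$ by its
associated diffusion, and let $\bar\pi=\int\pi\,d\Pi$. We first derive the
identity
\begin{equation}\label{ident}
P(Z\in dz,\ \tau<T\mid X_T=b)=h\,\pi(z)\,\Pi(dz),
\end{equation}
whose normalized form is due to Bladt et al.\ (2022). Without the conditioning, $X$
is stationary and $Z$ is a solution started at $a$. Up to time $\tau$, $X$ is the
diffusion associated with $Z$. Its auxiliary Wiener process is
$\sqrt{1-\gamma^2}\int u^{\top}dW-\gamma W^0$, which is orthogonal to $W'$. For
$t<T$, conditioning on $X_T=b$ multiplies the law up to time $t$ by
$p_{T-t}(X_t,b)/\nu(b)$. On $\{\tau\le t\}$ this factor equals
$h\,p_{T-t}(Z_t,b)/p_T(a,b)$, and after time $t$ the path $Z=X$ is a bridge to $b$.
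Letting $t\uparrow T$ proves (\ref{ident}). In particular, the acceptance
probability is $h\bar\pi$, and the error of the approximate bridge is at most
$1-\bar\pi$.

The noise in $X-X'$ is parallel to $u$. So, without the conditioning, strong
convexity gives
\begin{equation}\label{radial}
e^t|X_t-X'_t|\le|X_0-a|+2\sqrt{1-\gamma}\int_0^te^{t'}d\tilde W_{t'},
\qquad t\le\tau,
\end{equation}
for a scalar Wiener process $\tilde W$. By the reflection principle,
$P(\tau\ge t)\le Ce^{-t}E|X_0-a|$ for $t\ge1$.

For (i) we may assume $\Lambda\le1$. By Lemma \ref{renyi},
\[
h\bar\pi\ge E\{H_b(X_{T/2});\tau<T/2\}
\ge1-P(\tau\ge T/2)-\int|H_b-1|\,d\nu\ge1-C\sqrt\Lambda .
\]
Since $h\le e^{C\Lambda}$, also $\bar\pi\ge1-C\sqrt\Lambda$.

In (iii) the end-points have density $\nu(a)\nu(b)h$. By (\ref{ident}), the mean of
$\bar\pi$ is therefore $P(\tau<T)$ for independent $a,X_0\sim\nu$. This is at
least $1-C\sqrt d\,e^{-T}$.

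For (ii), give the auxiliary Wiener process of the associated diffusion the drift
$-K$ on $[T/2-1,T/2]$. Let $\pi_K(z)$ be the resulting probability of hitting $z$
by time $T/2$. By Cauchy--Schwarz, $\pi_K^2\le e^{K^2}\pi$. Suppose $z$ is an
unconditioned solution from $a$. The drift subtracts $cKe^{T/2}$ from the right
side of (\ref{radial}) at $t=T/2$. For $K^2\ge C\Lambda$, (\ref{mgf}) and the
normal tail bound then give $E(1-\pi_K)\le2e^{-cK^2}$. So the event
$\{\pi_K<1/2\}$ has probability at most $4e^{-cK^2}$. It depends on the path only
up to time $T/2$, where $\Pi$ has density $H_b(z_{T/2})/h$. Cauchy--Schwarz and
Lemma \ref{renyi} give
\[
\Pi\big(\pi<\tfrac14e^{-K^2}\big)\le2e^{C\Lambda-cK^2},\qquad K^2\ge C\Lambda .
\]
Hence $\bar\pi\ge ce^{-C\Lambda}$, and there is $p\ge e^{-C\Lambda}\varepsilon^C$
with $\Pi(\pi<p)\le\varepsilon\bar\pi/8$.

The chain replaces $z$ with probability $\pi(z)$ by a draw from
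$\pi\Pi/\bar\pi$, so $\Pi$ is invariant. Run it together with a stationary copy,
using the same uniform variables and the same new draws. At every step both laws
have density at most $1/\bar\pi$ with respect to $\Pi$. By Markov's inequality,
with probability at least $1-\varepsilon/2$ both chains are in $\{\pi\ge p\}$ in at
least half of the first $N$ steps. In each such step they merge with probability at
least $p$. Thus $N=\lceil2p^{-1}\log(2/\varepsilon)\rceil$ steps suffice. A step
uses at most $1+2/(h\bar\pi)$ paths on average.
\halmos

\pf{Theorem \ref{pocket}}
In this proof $c$, $C$ and the constants implicit in $O(\cdot)$ do not depend on
$s$, $c_1$ or $c_2$. The hypothesis implies $T\le\max(8,\log d)$. Once $s$ has been
fixed, we may therefore assume that $D/(1+T)$ is as large as we wish. Then $k$ and
$d$ are large too. For $T<8$, $R$ lies between constant multiples of
$\sqrt{dT}=\lambda/T$, so that $r\le Cs^2R\le sR$. Let
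$\mathcal N=\{z:y_0(z)^2+y_1(z)^2\le1\}$.

{\it Step 1: the Hessian.} On $\mathcal N$ we have $|\nabla y_0|\le1/r$,
$|\nabla y_1|=1/r$ and $\|\nabla^2y_1\|\le1/r^2$. Moreover $|\nabla\psi|\le6$ and
$\|\nabla^2\psi\|\le30$. Hence $\|\nabla^2\varphi_v\|\le126\eta_1\le\eta/18$. The
Hessian of $U_\emptyset$ lies between $I$ and $(1+\eta)I$, and it is at least
$(1+\eta/18)I$ for $z\in\mathcal N$. The pockets are disjoint and avoid $\{x=0\}$,
which contains the minimum and the end-points. Thus $U_S\in\mathcal U$.

{\it Step 2: the weights.} Let $U_*=U_\emptyset$ if $T<8$. If $T\ge8$, let $U_*$ be
$U_\emptyset$ with the integral of $F$ replaced by $z_1^2/2$. From now on $P$ and
$E$ refer to the Gaussian $(a,b,T)$-bridge $(\zeta_t,\xi_t)$ of $U_*$. Up to an
additive constant that does not depend on $S$,
\[
V_{U_S}-V_{U_*}=f_0+\sum_{v\in S}f_v,\qquad
f_v=-\tfrac12\mathcal L\varphi_v+\tfrac14|\nabla\varphi_v|^2,
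\]
where $\mathcal L=\Delta-\nabla U_\emptyset\cdot\nabla$. Here $f_0=0$ for $T<8$. For
$T\ge8$, (\ref{Fsq}) gives
\[
f_0=\tfrac14(\alpha^2-1)(m-z_1)_+^2-\tfrac12\{F'(z_1)-1\}.
\]
So $f_0\ge-1$ always, and for $T\ge8$ we have $f_0\le0$ where $z_1\ge m$. Put
\[
w_S=\exp\Big\{-\int_0^T\Big(f_0+\sum_{v\in S}f_v\Big)(\zeta_t,\xi_t)\,dt\Big\}.
\]
By (\ref{FK}) and the density formula before it,
\begin{equation}\label{tilt}
\frac{d\Pi_S}{dP}=\frac{w_S}{Ew_S},\qquad
\frac{p^S_T(a,b)}{p^\emptyset_T(a,b)}=\frac{Ew_S}{Ew_\emptyset},\qquad
Ew_\emptyset\le e^T .
\end{equation}

On $\mathcal N$ we have $\mathcal Ly_0=O(1)$ and $\mathcal Ly_1=-g/r$. Here
$g=F(z_1)$ for $T\ge8$, while for $T<8$
\[
g=\frac{d'-1}{|z|}-\omega|z|
=\frac{d'}{R}\big\{1-\tanh(\omega T/2)+O(s^2+1/d)\big\}.
\]
In both cases $g$ lies between positive constant multiples of $\lambda/t_0^2$. Let
$\psi_1$ be the derivative of $\psi$ with respect to the argument $y_1$. By the
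chain rule, $f_v=\frac12\eta_1rg\psi_1+O(r^2+r\rho+k)$ in the pocket of $v$. That
is,
\begin{equation}\label{fv}
f_v=\frac D{t_0}\big\{s^2\tilde g\,\psi_1+O(s^{7/2})\big\},
\qquad c\le\tilde g\le C .
\end{equation}
Outside that pocket $f_v=0$.

{\it Step 3: the Gaussian bridge.} Its coordinates are independent, and $\xi$ is
centred. Each centred coordinate has variance at most $t_0$, and its increment over
an interval of length $l$ has variance at most $2l$. By the Sudakov--Fernique and
Borell inequalities (Bogachev, 1998), its oscillation over such an interval has
second moment at most $Cl$. Let $G_t$ be the centred first coordinate of $\zeta_t$,
and let $G^*=\sup_{t\le T}|G_t|/\sqrt{t_0}$. Covering $[0,T]$ by intervals of
length $t_0$ and using Borell's inequality, we find $c_3>0$ such that
\begin{equation}\label{Gstar}
E\exp(c_3G^{*2})\le C(1+T).
\end{equation}
Write $\theta=\theta(t)=|t-T/2|/t_0$, and let $\mathcal J=\{t:\theta\le1/4\}$. Then
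\begin{equation}\label{xi}
E\sup_{\mathcal J}|\xi_t|^2\le Ckt_0\le Cc_2r^2 .
\end{equation}
As $w_\emptyset$ does not depend on $\xi$, this proves the claim about
$\Pi_\emptyset$.

For $T\ge8$, the first coordinate of $\zeta_t$ has mean $2m\cosh\theta$. For $T<8$,
put $\chi_t=\sinh\{\omega(t-T/2)\}/\sinh(\omega T/2)$, so that
$c\theta\le|\chi_t|\le2\theta$. Then $\zeta_t$ has mean $R\chi_te_1$ and covariance
$(R^2/d')(1-\chi_t^2)I$, whence $E|\zeta_t|^2=R^2$ for all $t$. On $[0,3T/4]$ the
centred process is a Gaussian martingale $M_t$ times the factor
$\sinh\{\omega(T-t)\}/\sinh(\omega T)$, which lies in $[c,1]$. Doob's inequality
for $|M_t|^2-E|M_t|^2$ and for the first coordinate of $M_t$ gives
\[
E\sup_{\mathcal J}\big||\zeta_t|^2-R^2\big|\le C(T\sqrt d+R\sqrt T)\le CR\sqrt T .
\]
Therefore
\begin{equation}\label{sphere}
E\sup_{\mathcal J}\big||\zeta_t|-R\big|\le C\sqrt{t_0}\qquad(T<8).
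\end{equation}

Let $\sigma=s^{3/5}$. For small $s$,
\begin{equation}\label{late}
\zeta_t\in\mathcal N\ \mbox{ and }\ \theta\ge\sigma
\quad\Longrightarrow\quad|G_t|\ge c\lambda\theta^2 .
\end{equation}
Indeed, for $T\ge8$ these conditions imply $|G_t|\ge m(\theta^2-s^2)$. For $T<8$
they imply $|G_t|\ge R(c\theta-s)$, and here $R\ge c\lambda$ and $\theta\le1/2$.

{\it Step 4: the gain from a pocket.} Let $v\in S$. Let $\mathcal E$ be the event
that $\sup_{[0,T]}|G_t|\le r/8$, that $\sup_{\mathcal J}|\xi_t-v|\le r/8$ and, if
$T<8$, that $\sup_{\mathcal J}||\zeta_t|-R|\le r/8$.

On $\mathcal E$ we have $f_0\le0$ along the whole path. By (\ref{late}), no pocket
is visited at times outside $\mathcal J$. At times in $\mathcal J$ only the pocket
of $v$ can be visited, and $y_1\ge3/8$, so that $\psi_1\le0$. When $\theta\le s/8$
we have $|y_0|\le3/8$, $3/8\le y_1\le3/4$ and $|\xi_t-v|/r\le1/8$. At these times
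the path is in the pocket and $\psi_1\le-c$. By (\ref{fv}) there is $c_4>0$ such
that, for small $s$,
\[
\log w_S\ge(cs^3-Cs^{7/2})D\ge c_4s^3D\qquad\mbox{on }\mathcal E .
\]

Since $r^2/t_0=s^4D$ is large compared to $1+T$, the conditions on $\zeta$ hold
with probability at least $1/2$, by (\ref{Gstar}) and (\ref{sphere}). Using
(\ref{xi}), choose $c_2$ such that the symmetric event
$\{\sup_{\mathcal J}|\xi_t|\le r/8\}$ has probability at least $1/2$. Shift this
event by the piecewise linear function that equals $v$ on $\mathcal J$ and
vanishes for $\theta\ge1/2$. Its squared Cameron--Martin norm is at most
$C\rho^2/t_0=Cc_1^2s^3D$. By the Cameron--Martin formula and symmetry, the shifted
event has probability at least $\frac12\exp(-Cc_1^2s^3D)$. Choose $c_1$ with
$Cc_1^2\le c_4/2$. As $\zeta$ and $\xi$ are independent,
\begin{equation}\label{gain}
Ew_S\ge\tfrac14\exp(c_4s^3D/2).
\end{equation}
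With (\ref{tilt}) this proves the claim about the transition densities.

{\it Step 5: the mid-point.} We bound $E(w_S;|\xi_{T/2}|\le\rho/2)$. Paths that
visit no pocket contribute at most $e^T$. For the other paths, let $\Theta$ be the
largest value of $\theta$ at a visit. By (\ref{fv}),
\[
w_S\le\exp(T+Cs^2D\Theta).
\]

If $\Theta>\sigma$, then $G^{*2}\ge cD\Theta^4$ by (\ref{late}). Hence
\[
Cs^2D\Theta\le Cs^2\sigma^{-3}G^{*2}=Cs^{1/5}G^{*2}\le c_3G^{*2}
\]
for small $s$. By (\ref{Gstar}), these paths contribute at most $C(1+T)e^T$.

If $\Theta\le\sigma$ and $|\xi_{T/2}|\le\rho/2$, then
$\sup_{\theta\le\sigma}|\xi_t-\xi_{T/2}|\ge\rho/2-r\ge\rho/4$. This supremum has
mean at most $C\sqrt{k\sigma t_0}\le Cr\le\rho/8$, and the variance in any fixed
direction is at most $2\sigma t_0$. By Borell's inequality the event has
probability at most
\[
\exp\{-c\rho^2/(\sigma t_0)\}=\exp(-cc_1^2s^{12/5}D).
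\]
On it, $w_S\le\exp(T+Cs^{13/5}D)$. For small $s$ these paths contribute at most
$e^T$.

Now fix $s$. By (\ref{tilt}) and (\ref{gain}),
\[
\Pi_S(|\xi_{T/2}|\le\rho/2)\le C(1+T)\exp(T-c_4s^3D/2),
\]
which is at most $0.1$ when $D/(1+T)$ is large.
\halmos

\pf{the lower bounds in Theorems \ref{main} and \ref{lik}}
Use the end-points of Section \ref{hard}. Say that a sampler {\it signals} if the
$x$-component of its output has norm greater than $\rho/2$. By Theorem
\ref{pocket}, it signals with probability at most $0.35$ for $U_\emptyset$, and
with probability at least $0.65$ for $U_S$ if $S\ne\emptyset$. The same holds for a
density estimator, if we let it signal when its output exceeds
$3p_T^\emptyset(a,b)$.

Run the algorithm on $U_\emptyset$ and on $U_{\{v\}}$ with the same random numbers.
The two runs agree until an evaluation is made in the pocket of $v$. So the run on
$U_\emptyset$ makes such an evaluation with probability at least $0.3$. This holds
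for every $v\in\mathcal C$, and the pockets are disjoint. The expected number of
evaluations is therefore at least $0.3e^{c_0k}\ge e^{c\Lambda}$.
\halmos

\pf{Corollary \ref{np}}
Given a Boolean formula with $N$ variables, choose $d$ polynomial in its size such
that Theorem \ref{pocket} applies and the code encodes $N$ bits. Let $S$ consist of
the code words of the satisfying assignments. If $|x-v|\le r$, then the signs of
$x$ and $v$ differ in at most $kr^2/\rho^2\le c_0k$ places, $s$ being small.
Decoding the signs of $x$ therefore finds the only pocket that can contain $(z,x)$,
and one evaluation of the formula shows whether that pocket is present. Hence $U_S$
and its first two derivatives are computable in polynomial time.

The signal of the previous proof decides with bounded error whether $S$ is empty.
For the density, the reference value is not needed. It suffices to compare medians
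of repeated estimates for $U_S$ and for $U_\emptyset$. By (\ref{gain}), the ratio
of the true values is either $1$ or, for large $d$, greater than $100$.
\halmos

\section*{References}
{\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Altschuler, J.\ M.\ and Chewi, S.\ (2023). Shifted composition I: Harnack and
reverse transport inequalities. arXiv:2311.14520.
\item Arnaudon, M., Thalmaier, A.\ and Wang, F.-Y.\ (2006). Harnack inequality and
heat kernel estimates on manifolds with curvature unbounded below. {\it Bull.\
Sci.\ Math.} 130, 223--233.
\item Benjamini, I.\ and Lee, S.\ (1997). Conditioned diffusions which are Brownian
bridges. {\it J.\ Theoret.\ Probab.} 10, 733--736.
\item Beskos, A., Papaspiliopoulos, O.\ and Roberts, G.\ O.\ (2006). Retrospective
exact simulation of diffusion sample paths with applications. {\it Bernoulli} 12,
1077--1098.
\item Bladt, M., Finch, S.\ and S\o rensen, M.\ (2016). Simulation of multivariate
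diffusion bridges. {\it J.\ R.\ Stat.\ Soc.\ B} 78, 343--369. arXiv:1405.7728.
\item Bladt, M., Finch, S.\ and S\o rensen, M.\ (2022). Corrigendum: Simulation of
multivariate diffusion bridges. {\it J.\ R.\ Stat.\ Soc.\ B} 84, 1581--1585.
\item Bladt, M.\ and S\o rensen, M.\ (2014). Simple simulation of diffusion bridges
with application to likelihood inference for diffusions. {\it Bernoulli} 20,
645--675. Corrigendum, with M.\ Mider, {\it Bernoulli} 27 (2021), 218--220.
\item Blanchet, J., Jin, J.\ and Liu, H.\ (2026). Exact simulation of multivariate
diffusions and bridges. arXiv:2610.11330.
\item Bogachev, V.\ I.\ (1998). {\it Gaussian Measures}. American Mathematical
Society.
\item Chen, F., Chewi, S., Rakhlin, A.\ and Zhang, M.\ S.\ (2026). Exact simulation
of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\item Dacunha-Castelle, D.\ and Florens-Zmirou, D.\ (1986). Estimation of the
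coefficients of a diffusion from discrete observations. {\it Stochastics} 19,
263--284.
\item Dalalyan, A.\ S.\ (2017). Theoretical guarantees for approximate sampling
from smooth and log-concave densities. {\it J.\ R.\ Stat.\ Soc.\ B} 79, 651--676.
\item Durham, G.\ B.\ and Gallant, A.\ R.\ (2002). Numerical techniques for maximum
likelihood estimation of continuous-time diffusion processes. {\it J.\ Bus.\
Econom.\ Statist.} 20, 297--338.
\item Ge, R., Lee, H.\ and Lu, J.\ (2020). Estimating normalizing constants for
log-concave distributions: algorithms and lower bounds. {\it Proceedings of STOC
2020}.
\item Gupta, S., Jalal, A., Parulekar, A., Price, E.\ and Xun, Z.\ (2024).
Diffusion posterior sampling is computationally intractable. {\it Proceedings of
ICML 2024}.
\item He, Y.\ and Zhang, C.\ (2025). On the query complexity of sampling from
non-log-concave distributions. {\it Proceedings of COLT 2025}.
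\item Heng, J., De Bortoli, V., Doucet, A.\ and Thornton, J.\ (2021). Simulating
diffusion bridges with score matching. arXiv:2111.07243.
\item Lindvall, T.\ and Rogers, L.\ C.\ G.\ (1986). Coupling of multidimensional
diffusions by reflection. {\it Ann.\ Probab.} 14, 860--872.
\item Mider, M., Jenkins, P.\ A., Pollock, M., Roberts, G.\ O.\ and S\o rensen, M.\
(2019). Simulating bridges using confluent diffusions. arXiv:1903.10184.
\item Nemirovsky, A.\ S.\ and Yudin, D.\ B.\ (1983). {\it Problem Complexity and
Method Efficiency in Optimization}. Wiley.
\item Pisier, G.\ (1986). Probabilistic methods in the geometry of Banach spaces.
{\it Lecture Notes in Math.} 1206, 167--241.
\item Roberts, G.\ O.\ and Stramer, O.\ (2001). On inference for partially observed
nonlinear diffusion models using the Metropolis--Hastings algorithm.
{\it Biometrika} 88, 603--621.
\item Schauer, M., van der Meulen, F.\ and van Zanten, H.\ (2017). Guided proposals
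for simulating multi-dimensional diffusion bridges. {\it Bernoulli} 23,
2917--2950.
\item Spielman, D.\ A.\ (1996). Linear-time encodable and decodable
error-correcting codes. {\it IEEE Trans.\ Inform.\ Theory} 42, 1723--1731.
\item Wang, F.-Y.\ (1997). Logarithmic Sobolev inequalities on noncompact
Riemannian manifolds. {\it Probab.\ Theory Related Fields} 109, 417--424.
\end{description}}

\end{document}
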